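# THE REGULARITY OF A THREE-DIMENSIONAL ELASTIC BODY ON A RIGID-PLASTIC INTERFACE

Claude

*Autonomous unpublished manuscript*

We study a three-dimensional elastic body resting on a rigid-plastic layer which yields in shear, that is, subject to Tresca's law. Either the normal displacement vanishes or the normal stress is prescribed. We work near a smooth part of the contact surface where the material is isotropic with smooth coefficients, the surface data are smooth, the yield limit is positive and the body force is in $H^1$. We prove that the displacement is of class $C^{1,\alpha}$ up to the boundary for every $\alpha<1/2$, provided that Poisson's ratio is at most $7/16$ in the first case and lies in $[-4/5,4/9]$ in the second. No exponent above $1/2$ is possible. The main tool is a new weighted inequality for the tangential stiffness of a half-space. The same regularity holds, for every Poisson's ratio, for a frictionless layer which yields in compression, away from the region where it is completely crushed.

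*AMS 2020 Subject Classification:* 35R35, 35B65, 49N60, 74M10, 74M15.

*Key words:* rigid-plastic layer, Tresca friction, Lamé system, weighted positivity, free boundary, continuity of the stress.

## 1. INTRODUCTION

Many static contact problems amount to the minimization of a convex energy, and their weak solvability is well understood [6, 7]. Sofonea [14] treats in this way an elastic body pressed against a rigid-plastic layer. He proves that the displacement depends continuously, in $H^1$, on the loads, the yield limit and the thickness of the layer. In that framework the stress is only square integrable. One cannot tell whether it stays finite where the layer begins to yield, or whether its maximum is stable under perturbations of the data.

The layer in [14] yields in compression, so its plastic flow is a scalar. If the layer yields in shear, the flow is a tangent vector of unknown direction and the interface law is that of Tresca. This is the friction problem of Duvaut and Lions [6], and it is our main subject.

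For such problems difference quotients give $H^2$ regularity; see [4] for equations and [9] for Signorini's problem in elasticity. In three dimensions this does not bound the stress. Finer results are known when the problem is essentially scalar. For frictionless Signorini contact of an isotropic body, Schumann [13] proved $C^{1,\alpha}$ regularity for some $\alpha>0$. Andersson [2] and Rüland and Shi [12] reached the exponent $1/2$ for a flat boundary and constant coefficients. For the Laplace equation with the scalar Tresca condition, Allen, Lindgren and Petrosyan [1] proved Lipschitz regularity and separation of the two phases, by means of comparison principles and monotonicity formulas. A vector law of Tresca type, acting in the bulk and driven by the Laplacian, is studied in [3]. In three-dimensional elasticity the two components of the slip are coupled both by the law and by the body, and these tools are not available. We know of no earlier result which gives even a bounded stress in this case.

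Our main result, Theorem 5.1, shows that the stress is Hölder continuous with every exponent $\alpha<1/2$. It is local, and it concerns isotropic bodies with regular data and a positive yield limit. Poisson's ratio must be at most $7/16$ for bilateral contact, and in $[-4/5,4/9]$ for a prescribed normal stress. Nothing is assumed about the stick and slip zones or about the size of the loads. We deduce that the slip direction is Hölder continuous up to the edge of the slip zone, and that the stress converges locally uniformly under suitable perturbations of the data.

The result comes from an abstract problem in the plane. Let $\Pi(\xi)=\xi\otimes\xi/|\xi|^2$, and let $\Lambda_1$, $\Lambda_2$ be the Fourier multipliers on $\mathbb R^2$ with symbols $|\xi|\Pi(\xi)$ and $|\xi|(I-\Pi(\xi))$. Given positive functions $a$, $b$, put
$$L=a\Lambda_1+b\Lambda_2 .$$

**Problem $\mathcal P$.** *Find $u\in H^{3/2}(\mathbb R^2)^2$ and $q\in L^\infty(\mathbb R^2)^2$, both supported in $B_4$, such that*
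$$Lu+q=f\ \text{ and }\ |q|\le 1\quad\text{in }\mathbb R^2,\qquad q\cdot u=|u|\quad\text{in }B_3. \tag{1.1}$$

The key observation is that $u$ and $q$ are parallel in $B_3$, so that $Wq\cdot u\ge0$ there for *every* positive matrix weight $W$. We show that, when $W$ is the kernel of $L$ itself, the elastic response yields an integral inequality in the opposite direction. The use of weighted positivity in boundary regularity is due to Maz'ya; see [8] for the fractional Laplacian and [10] for the Lamé system. The weight in those works is the fundamental solution, and it controls the values of a function. Our weight is two degrees more singular and controls first-order behavior. The blow-up argument which completes the proof is in the spirit of [2, 5], and the reduction of a contact problem to the boundary follows the idea of [12, 13].

Section 2 contains the weighted inequality and Section 3 the regularity theory for Problem $\mathcal P$. The mechanical models are described in Section 4 and analyzed in Section 5.

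We write $B_r(x)$ for open discs, $B_r=B_r(0)$, and $\|\cdot\|_s$ for the norm of $H^s(\mathbb R^2)$. The embeddings $H^{1/2}\subset L^4$ and $H^{3/2}\subset C^{0,1/2}$ are used freely. We shall need the following case of a theorem of Caffarelli, Ros-Oton and Serra [5, Section 4].

**THEOREM 1.1.** *Let $k$ be positive, even, smooth on $\mathbb R^2\setminus\{0\}$ and homogeneous of degree $-3$, and let*
$$Aw(x)=\mathrm{p.v.}\int_{\mathbb R^2}\big(w(x)-w(x+y)\big)k(y)\,dy. \tag{1.2}$$
*Let $w\in C^1(\mathbb R^2)$ be convex and nonnegative, with $0\in\partial\{w>0\}$ and $|\nabla w(x)|\le C(1+|x|)^{\gamma}$ for some $\gamma<1$. Assume that $A(\nabla w)=0$ and $A(w-w(\cdot-h))\le0$ in $\{w>0\}$, for all $h\in\mathbb R^2$. Then $w(x)=c\,((x\cdot e)^+)^{3/2}$ for some $c>0$ and some unit vector $e$.*

## 2. THE STUDY OF THE OPERATOR $L$

In this section $a$ and $b$ are positive constants such that
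$$\frac59\le\frac ab\le\frac95. \tag{2.1}$$
The inverse of $|D|=\Lambda_1+\Lambda_2$ has the kernel $1/(2\pi|x|)$, and
$$Lu=-a\,\nabla|D|^{-1}\operatorname{div}u-b\,\nabla^\perp|D|^{-1}\operatorname{curl}u. \tag{2.2}$$
Hence $Lu(x)=\mathrm{p.v.}\int W(y)(u(x)-u(x+y))\,dy$, and $L$ has the fundamental solution $G$ of Cerruti type, where
$$W(x)=\frac{(2a-b)\Pi(x)+(2b-a)(I-\Pi(x))}{2\pi|x|^3},\qquad G(x)=\frac{b^{-1}\Pi(x)+a^{-1}(I-\Pi(x))}{2\pi|x|}.$$
By (2.1), the matrix $W(x)$ is positive definite. We use the potential normalized to vanish at the origin,
$$\mathcal Gq(x)=\int_{\mathbb R^2}\big(G(x-y)-G(y)\big)q(y)\,dy .$$

**THEOREM 2.1.** *Under assumption (2.1), the following hold.*

i) *Every bounded field $q$ with compact support in $\mathbb R^2\setminus\{0\}$ satisfies*
$$\int_{\mathbb R^2}W(x)q(x)\cdot\mathcal Gq(x)\,dx\ge0. \tag{2.3}$$

ii) *For every real $2\times2$ matrix $B$ there is a field $q$, supported in $\{2\le|x|\le3\}$, with $\nabla\mathcal Gq(0)=B$ and $\|q\|_{L^\infty}\le C(a+b)|B|$, where $C$ is an absolute constant.*

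We prepare the proof by computing $L$ on homogeneous fields. After multiplying $L$ by a constant we may assume that
$$a=1+\beta,\qquad b=1-\beta,\qquad|\beta|\le\tfrac27.$$
Put $w_1=1+3\beta$, $w_2=1-3\beta$ and $T=\operatorname{diag}(w_1,w_2)$. In the polar frame $(e_r,e_\theta)$ we have $W=T/(2\pi r^3)$. For $m\in\mathbb Z$ and $c\in\mathbb C^2$ let
$$E_mc=e^{im\theta}(c_1e_r-ic_2e_\theta).$$

Let $0<\operatorname{Re}\lambda<1$ and $s=\lambda-1$. The formula for Fourier transforms of homogeneous functions [15, Chapter IV] gives $|D|^{-1}(r^{s}e^{im\theta})=\rho_{|m|}r^\lambda e^{im\theta}$ modulo constants, where
$$\rho_m=\frac{\Gamma\big(\frac{m+\lambda+1}2\big)\Gamma\big(\frac{m-\lambda}2\big)}{2\,\Gamma\big(\frac{m+\lambda+2}2\big)\Gamma\big(\frac{m+1-\lambda}2\big)},\qquad \rho_m\rho_{m+1}=\frac1{m(m+1)-\lambda(\lambda+1)}. \tag{2.4}$$
The divergence and the curl of $r^\lambda E_mc$ are $r^se^{im\theta}$ multiplied by $(\lambda+1)c_1+mc_2$ and by $-i(mc_1+(\lambda+1)c_2)$, respectively. Therefore (2.2) yields
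$$L(r^\lambda E_mc)=r^{s}E_m(\rho_{|m|}N_mc),\qquad N_m=\begin{pmatrix}bm^2-a\lambda(\lambda+1)&m(w_2-2\beta s)\\ m(w_1+2\beta s)&am^2-b\lambda(\lambda+1)\end{pmatrix}, \tag{2.5}$$
and
$$\det N_m=ab\,(\lambda^2-m^2)\big((\lambda+1)^2-m^2\big). \tag{2.6}$$
We regard $\rho_m$ and $N_m$ as meromorphic functions of $\lambda$.

**LEMMA 2.2.** *If $\lambda=1+i\omega$ with $\omega\in\mathbb R\setminus\{0\}$, then the Hermitian part of $\rho_{|m|}TN_m$ is positive semidefinite for every $m\in\mathbb Z$.*

*Proof.* Complex conjugation changes the sign of $\omega$, and conjugation by $\operatorname{diag}(1,-1)$ changes the sign of $m$. So let $\omega>0$ and $m\ge0$. Note that $\lambda(\lambda+1)=2-\omega^2+3i\omega$. For $m\ge1$ the angles
$$\phi_m=\arg\big(m(m+1)-2+\omega^2+3i\omega\big)$$
lie in $(0,\pi/2)$ and decrease to zero. By Stirling's formula $m\rho_m\to1$, so (2.4) gives $\arg\rho_m=\phi_m-\phi_{m+1}+\phi_{m+2}-\cdots$. Consequently,
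$$0<\phi_m-\phi_{m+1}\le\arg\rho_m\le\phi_m<\frac\pi2\qquad(m\ge1). \tag{2.7}$$
For $m=0$ we have $\rho_0N_0=\rho_1^{-1}\operatorname{diag}(a,b)$, and the assertion follows from (2.7).

Let $m\ge1$ and write $\rho_m=(\operatorname{Re}\rho_m)\big(1+\frac{i\gamma}{3\omega}\big)$. By (2.7), $\operatorname{Re}\rho_m>0$ and $0<\gamma\le9$. Moreover,
$$\gamma\ge3\omega\tan(\phi_1-\phi_2)=\frac{36}{13+\omega^2}\qquad\text{if }m=1. \tag{2.8}$$
Put $z=\omega^2+\gamma$. The Hermitian part of $\big(1+\frac{i\gamma}{3\omega}\big)TN_m$ is
$$H=\begin{pmatrix}w_1\big(bm^2+a(z-2)\big)&m(w_1w_2+2\beta^2\gamma-2i\beta\omega)\\ m(w_1w_2+2\beta^2\gamma+2i\beta\omega)&w_2\big(am^2+b(z-2)\big)\end{pmatrix}.$$
Using $a^2+b^2=2ab+4\beta^2$ and $w_1w_2+8\beta^2=ab$, we find
$$\det H=d\,\big[(m^2+z-2)^2-m^2\big]-4\beta^4m^2(9\omega^2+\gamma^2),\qquad d=(1-\beta^2)(1-9\beta^2).$$
Since $|\beta|\le2/7$, we have $d\ge\frac{585}{2401}>\frac{576}{2401}\ge36\beta^4$. Thus
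$$\frac{\det H}d\ge(m^2+z-2)^2-m^2-m^2\Big(\omega^2+\frac{\gamma^2}9\Big). \tag{2.9}$$

Let $m\ge2$. Since $\gamma^2/9\le\gamma$, the right-hand side of (2.9) is at least
$$(m^2-1)(m^2-4)+(m^2-4)z+z^2>0.$$
The diagonal entries of $H$ are positive, because $4b-2a=2w_2$ and $4a-2b=2w_1$.

Let $m=1$. The right-hand side of (2.9) equals
$$\gamma\Big(\frac89\gamma-2\Big)+\omega^2(\omega^2+2\gamma-3).$$
If $\omega^2\le3$, then $\gamma\ge9/4$ by (2.8), and both terms are nonnegative. If $\omega^2>3$, their sum is at least $4\gamma$. In both cases $z>2$, so the diagonal entries of $H$ are positive. $\square$

*Proof of Theorem 2.1.* i) Put $t=\log r$ and expand $q=\sum_mE_mq_m(t)$. The operator $q\mapsto r^{-1}\mathcal Gq$ commutes with rotations and dilations. Hence
$$r^{-1}\mathcal Gq=\sum_mE_m(g_m*q_m)(t)$$
with matrix kernels $g_m$ on $\mathbb R$. The difference $G(x-y)-G(y)$ is $O(|y|^{-1})$ for $|x|\ge2|y|$, and it equals $-(x\cdot\nabla)G(y)+O(|x|^2|y|^{-3})$ for $|y|\ge2|x|$. Its singularity at $x=y$ is integrable. It follows that
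$$g_m=g_m^0+R_m\mathbf 1_{\{t<0\}},\qquad e^{|t|/2}g_m^0\in L^1(\mathbb R),$$
where $R_m$ is a constant matrix.

We apply $\mathcal G$ to $r^sE_mc$, with $-1/2<\operatorname{Re}s<0$, and use $L\mathcal G=I$ together with (2.5). This gives
$$\int_{\mathbb R}g_m^0(t)e^{-st}\,dt=(\rho_{|m|}N_m)^{-1}+\frac{R_m}s. \tag{2.10}$$
By continuity, (2.10) also holds for $s=i\omega\neq0$, and $R_m=-\lim_{s\to0}s(\rho_{|m|}N_m)^{-1}$. As $s\to0$ we have $\rho_1\sim-1/(2s)$ and $\rho_2\to2/3$. Therefore (2.5) and (2.6) imply
$$R_0=\frac12\begin{pmatrix}a^{-1}&0\\0&b^{-1}\end{pmatrix},\qquad R_{\pm2}=\frac1{4ab}\begin{pmatrix}w_1&\mp w_2\\ \mp w_1&w_2\end{pmatrix}, \tag{2.11}$$
and $R_m=0$ for all other $m$. In every case $TR_m$ is real, symmetric and positive semidefinite.

By Parseval's identity in $\theta$, the integral in (2.3) equals
$$\sum_m\operatorname{Re}\int_{\mathbb R}\langle T(g_m*q_m),q_m\rangle\,dt.$$
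By the symmetry of $TR_m$, the term $R_m\mathbf 1_{\{t<0\}}$ contributes $\frac12\langle TR_m\int q_m,\int q_m\rangle\ge0$. For the term $g_m^0$ we use Plancherel's theorem and (2.10). The matrix $TR_m/(i\omega)$ is skew-Hermitian and contributes nothing. Finally, for $c=\rho_{|m|}N_mc'$, Lemma 2.2 gives
$$\operatorname{Re}\langle T(\rho_{|m|}N_m)^{-1}c,c\rangle=\operatorname{Re}\langle\rho_{|m|}TN_mc',c'\rangle\ge0.$$
This proves (2.3).

ii) The linear part of $\mathcal Gq$ at the origin is $r\sum_mE_mR_m\int q_m$. The complex linear fields are spanned by $rE_0c$, $c\in\mathbb C^2$, and $rE_{\pm2}(1,\mp1)$. By (2.11), each of them is attained, with the stated bound, by taking $q_0$ and $q_{\pm2}$ constant on $[\log2,\log3]$ and zero elsewhere. We conclude by taking real parts. $\square$

## 3. THE STUDY OF PROBLEM $\mathcal P$

We now allow variable coefficients. We fix $M\ge1$ and $\alpha\in(0,1/2)$, and consider the following assumptions.

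$(L)$ The functions $a,b\in C^\infty(\mathbb R^2)$ satisfy (2.1) and $a,b\ge1/M$ at every point, and their $C^{10}$ norms are at most $M$.

$(U)$ The pair $(u,q)$ solves Problem $\mathcal P$, and $\|u\|_{3/2}+\|f\|_{3/2}\le M$.

**THEOREM 3.1.** *Assume $(L)$ and $(U)$. There is a constant $C$, depending only on $M$ and $\alpha$, such that*
$$\|u\|_{C^{1,\alpha}(B_1)}+\|q\|_{C^{0,\alpha}(B_1)}\le C.$$

The proof requires several lemmas. Assumptions $(L)$ and $(U)$ are in force throughout, and constants depend only on $M$ and $\alpha$ unless otherwise indicated. The first lemma is the only place where Theorem 2.1 is used.

**LEMMA 3.2.** *If $x_0\in B_2$, $0<\rho<1$ and $|u(x_0)|\le\rho$, then*
$$\int_{\rho<|x-x_0|<1}\frac{|u(x)|}{|x-x_0|^3}\,dx\le C. \tag{3.1}$$

*Proof.* Translate $x_0$ to the origin. Let $L_0$ be the operator with the constant coefficients $a(0)$, $b(0)$, and let $W$, $G$, $\mathcal G$ be associated with it. Since $G(x-\cdot)-G\in L^{4/3}$, the identity $u-u(0)=\mathcal G(L_0u)$ extends by density to $H^{3/2}$.

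Put $q_1=q\mathbf 1_{B_1}$ and $\psi=L_0u+q_1$. In $B_1$ we have $\psi=f+(L_0-L)u$. Here $f$ is bounded in $C^{0,1/2}$, the fields $\Lambda_iu$ are bounded in $L^4$, and the coefficients of $L_0-L$ are $O(|x|)$. Let $\chi$ be a smooth cutoff equal to one on $B_1$. Then $\psi_0=\psi-f(0)\chi$ satisfies
$$\|\psi_0\|_{L^4(B_r)}\le C\min\{r,1\}\qquad\forall\,r>0.$$
Hölder's inequality on dyadic annuli gives $\int|\nabla G||\psi_0|\le C$. For $|x|\le1$ it also gives
$$\int_{\mathbb R^2}\big|G(x-y)-G(y)+(x\cdot\nabla)G(y)\big|\,|\psi_0(y)|\,dy\le C|x|^{3/2}.$$
Indeed, for $|y|<2|x|$ we estimate the three terms separately, and for $|y|\ge2|x|$ their sum is $O(|x|^2|y|^{-3})$. Since $\mathcal G(f(0)\chi)$ is smooth, we obtain a matrix $B$ with $|B|\le C$ such that
$$u(x)=u(0)+Bx-\mathcal Gq_1(x)+O(|x|^{3/2})\qquad\text{in }B_1. \tag{3.2}$$

Theorem 2.1 ii) provides a bounded field $q_2$, supported in $\{2\le|x|\le3\}$, with $\mathcal Gq_2(x)=-Bx+O(|x|^2)$ in $B_1$. Let $\tilde q=q\mathbf 1_{B_1\setminus B_\rho}+q_2$. Since $|\mathcal G(q\mathbf 1_{B_\rho})|\le C\rho$, formula (3.2) shows that
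$$\mathcal G\tilde q=-u+O(\rho+|x|^{3/2})\qquad\text{in }B_1.$$
In addition, $|\mathcal G\tilde q|\le C$ in $B_3$. Inequality (2.3), applied to $\tilde q$, now yields
$$\int_{B_1\setminus B_\rho}Wq\cdot u\,dx\le C+C\int_{B_1\setminus B_\rho}\frac{\rho+|x|^{3/2}}{|x|^3}\,dx\le C.$$
By (1.1), $q=u/|u|$ almost everywhere in $B_1\cap\{u\ne0\}$. Hence $Wq\cdot u\ge c|u||x|^{-3}$, and (3.1) follows. $\square$

We say that $u$ is *$(\varepsilon,r)$-flat at $x_0$* if
$$\sup_{B_{Rr}(x_0)}|u|\le\varepsilon rR^{1+\alpha}\qquad\forall\,R\ge1.$$

**LEMMA 3.3.** *For every $\delta\in(0,1)$ there is $\rho_*=\rho_*(\delta,M,\alpha)>0$ with the following property. If $x_0\in B_2$ and $|u(x_0)|\le\rho_*$, then $u$ is $(\delta,r)$-flat at $x_0$ for some $r\in[\rho_*,\delta^4]$.*

*Proof.* Otherwise there are counterexamples $(u_k,x_k)$ corresponding to numbers $\rho_k\to0$. Choose $n_k\to\infty$ with $\log n_k=o(\log(1/\rho_k))$. The domain of integration in (3.1) contains a number of disjoint annuli of ratio $n_k^2$ which tends to infinity. Hence there are radii $r_k\in[n_k\rho_k,1/n_k]$ such that $U_k=u_k(x_k+r_k\,\cdot)/r_k$ satisfies
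$$\int_{1/n_k<|x|<n_k}|U_k|\,|x|^{-3}\,dx\to0. \tag{3.3}$$

By the Calderón–Zygmund theorem, the gradient of the term $\mathcal Gq_1$ in (3.2) is bounded in $BMO$, and this bound is invariant under our scaling. The inequalities of John–Nirenberg and Morrey then give
$$U_k=\ell_k+V_k+O(r_k^{1/2}|x|^{3/2})\qquad\text{for }|x|\le1/r_k.$$
Here $\ell_k$ is affine, the $V_k$ are locally equicontinuous, and $|V_k|\le C(1+|x|)\log(2+|x|)$. By (3.3), the $\ell_k$ are bounded and $U_k\to0$ locally uniformly. Since the $u_k$ are uniformly bounded, we also have
$$|U_k(x)|\le C(1+|x|)\log(2+|x|)+Cr_k^\alpha|x|^{1+\alpha}\qquad\forall\,x\in\mathbb R^2.$$
It follows that $\sup_x|U_k(x)|/\max\{1,|x|\}^{1+\alpha}\to0$. So $u_k$ is $(\delta,r_k)$-flat at $x_k$ for large $k$, a contradiction. $\square$

We turn to energy estimates. The symbols of $\Lambda_1$ and $\Lambda_2$ are Lipschitz continuous, so their commutators with a smooth compactly supported function are bounded on $H^{-1/2}$. Write $a=\frac1{2M}+a_1^2$ and $b=\frac1{2M}+b_1^2$. Given $\eta\in C_c^\infty(\mathbb R^2)$, commute $\eta$, $a_1\eta$ and $b_1\eta$ with $|D|$, $\Lambda_1$ and $\Lambda_2$, respectively. Since $\Lambda_1,\Lambda_2\ge0$, this gives the Gårding inequality
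$$\langle LV,\eta^2V\rangle\ge c\|\eta V\|_{1/2}^2-C_\eta\|V\|_{-1/2}^2\qquad\forall\,V\in H^{1/2}(\mathbb R^2)^2. \tag{3.4}$$

**LEMMA 3.4.** *Let $V\in H^{1/2}(\mathbb R^2)^2$ satisfy $LV+\varepsilon^{-1}Q=h$ in a disc $\mathcal B$, where $\varepsilon>0$, $h\in H^{1/2}(\mathcal B)^2$, $|Q|\le1$ and $Q\cdot V=|V|$ in $\mathcal B$. For every disc $\mathcal B'\Subset\mathcal B$,*
$$\|V\|_{H^{3/2}(\mathcal B')}\le C\big(\|V\|_{1/2}+\|\nabla h\|_{H^{-1/2}(\mathcal B)}\big),$$
*where $C$ depends on $M$ and the two discs, but not on $\varepsilon$.*

*Proof.* Let $\eta\in C_c^\infty(\mathcal B)$ equal one on $\mathcal B'$, and let $\partial^*$ be a difference quotient with a small step. Apply $\partial^*$ to the equation and test with $\eta^2\partial^*V$. We have $\partial^*Q\cdot\partial^*V\ge0$ by the monotonicity of the subdifferential of $|\cdot|$. The $H^{-1/2}$ norms of $\partial^*V$ and $[\partial^*,L]V$ are at most $C\|V\|_{1/2}$. Thus (3.4) bounds $\|\eta\,\partial^*V\|_{1/2}$ as required, uniformly in the step. $\square$

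**LEMMA 3.5.** *Let $x_0\in B_2$, $0<r\le1/2$ and $\varepsilon\ge r^{1/2}$. Put*
$$U=\frac{u(x_0+r\,\cdot)}{\varepsilon r},\qquad Q=q(x_0+r\,\cdot), \tag{3.5}$$
*and assume that $|U(x)|\le M'(1+|x|)^{1+\alpha}$ on $\mathbb R^2$. The following hold with $C=C(M,M',\alpha)$.*

i) *$\|U\|_{H^{3/2}(B_1)}+\varepsilon^{-1}\|Q-\bar Q\|_{H^{1/2}(B_1)}\le C$, where $\bar Q$ is the mean of $Q$ on $B_1$.*

ii) *If $|U|\ge1$ in $B_2$, then $\|U\|_{H^{5/2}(B_1)}\le C$.*

*Proof.* Let $L^r$ be the operator with coefficients $a(x_0+r\,\cdot)$ and $b(x_0+r\,\cdot)$, which again satisfy $(L)$. Let $\mathcal B\Subset B_2$ be any disc and let $\chi\in C_c^\infty(B_2)$ equal one near its closure. In $\mathcal B$ we have
$$L^r(\chi U)+\varepsilon^{-1}Q=h,\qquad h=\varepsilon^{-1}f(x_0+r\,\cdot)-L^r((1-\chi)U). \tag{3.6}$$
We claim that
$$\|\nabla h\|_{H^{1/2}(\mathcal B)}\le C. \tag{3.7}$$
By scaling, the first term of $h$ contributes at most $Cr^{1/2}/\varepsilon$. In $\mathcal B$, the derivatives of positive order of $\Lambda_i((1-\chi)U)$ are bounded by $C\int|U|(1+|y|)^{-4}dy\le C$. These functions themselves are bounded by
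$$C\int|U|(1+|y|)^{-3}\,dy\le Cr^{-\alpha}, \tag{3.8}$$
because $U$ is supported in $B_{6/r}$. The derivatives of the coefficients of $L^r$ are $O(r)$, and (3.7) follows. We shall use (3.6) on a finite decreasing family of discs containing $\overline B_1$. At each step $\chi$ is supported where the previous estimate holds, and $\eta\in C_c^\infty(\mathcal B)$.

i) By (3.7), the oscillation of $h$ is bounded. Testing (3.6) with a fixed nonnegative function of integral one, we infer that $|h|\le\varepsilon^{-1}+C$. Consequently,
$$\langle L^r(\chi U),\eta^2\chi U\rangle=\int\eta^2\big(h\cdot U-\varepsilon^{-1}|U|\big)\le C.$$
Then (3.4) bounds $U$ locally in $H^{1/2}$, and Lemma 3.4 bounds it locally in $H^{3/2}$. The estimate for $Q$ follows from (3.6) and (3.7).

ii) Write $U=\varrho Q$, where $\varrho=|U|\ge1$ and $|Q|=1$. Then $Q\in H^{3/2}_{\rm loc}(B_2)$. By ellipticity, $U$ belongs to $H^{5/2}_{\rm loc}(B_2)$, and hence so do $Q$ and $\varrho$. This justifies the computations below.

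Apply $\partial_i$ to (3.6) and test with $\eta^2\partial_iU$. Since $\partial_iQ\cdot\partial_iU=\varrho|\partial_iQ|^2$, we obtain
$$\varepsilon^{-1}\int\eta^2|\nabla Q|^2\le C. \tag{3.9}$$
On a smaller disc, apply $\Delta$ to (3.6) and test with $\eta^2\Delta U$. The terms $\Delta h$, $\Delta(\chi U)$ and $[\Delta,L^r](\chi U)$ are bounded in $H^{-1/2}$. Hence (3.4) gives
$$c\|\eta\Delta U\|_{1/2}^2+\varepsilon^{-1}\int\eta^2\Delta Q\cdot\Delta U\le C. \tag{3.10}$$
Because $Q\cdot\Delta Q=-|\nabla Q|^2$,
$$\Delta Q\cdot\Delta U=\varrho|\Delta Q|^2+2\sum_i\partial_i\varrho\,\partial_iQ\cdot\Delta Q-|\nabla Q|^2\Delta\varrho .$$

Put $Y=\varepsilon^{-1/2}\eta\nabla Q$ and $Z=\varepsilon^{-1/2}\|\eta\Delta Q\|_{L^2}$. Estimate (3.9) and integration by parts give $\|Y\|_{L^2}\le C$ and $\|\nabla Y\|_{L^2}\le C(1+Z)$. Ladyzhenskaya's inequality then yields $\|Y\|_{L^4}\le C(1+Z)^{1/2}$. By the proof of i), $\nabla\varrho$ is locally bounded in $L^4$. Finally, $-\int|Y|^2\Delta\varrho=\int\nabla|Y|^2\cdot\nabla\varrho$. Hölder's inequality therefore shows that
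$$\varepsilon^{-1}\int\eta^2\Delta Q\cdot\Delta U\ge Z^2-C(1+Z)^{3/2}\ge-C.$$
Together with (3.10), this proves ii). $\square$

At flat points the vector problem degenerates into a scalar one, for which we need a Liouville theorem.

**LEMMA 3.6.** *Let $A$ be as in Theorem 1.1. Let $w\ge0$ satisfy $w(0)=0$ and $\|w(R\,\cdot)\|_{H^{3/2}(B_1)}\le CR^{1+\alpha}$ for all $R\ge1$. Let $p\in L^2_{\rm loc}(\mathbb R^2)$ be nonnegative and vanish a.e. in $\{w>0\}$. Assume that*
$$\int wA\varphi=\int p\,\varphi\qquad\text{for all }\varphi\in C_c^\infty(\mathbb R^2)\text{ with }\int\varphi=0. \tag{3.11}$$
*Then $w=0$.*

*Proof.* The left-hand side of (3.11) converges because $A\varphi=O(|x|^{-4})$.

We first prove that $w$ is convex. Fix $h\in\mathbb R^2$ and put $z=w(\cdot+h)+w(\cdot-h)-2w$. The $H^{3/2}$ bound implies that, for large $R$,
$$R^{-2}\int_{B_R}|z|\le C|h|^{3/2}R^{\alpha-1/2}. \tag{3.12}$$
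By (3.11), $Az=p(\cdot+h)+p(\cdot-h)-2p$. Where $z<0$ we have $w>0$, and hence $Az\ge0$. For a smooth convex function $\Phi$ with bounded derivative, (1.2) and mollification give Kato's inequality $A\Phi(z)\le\Phi'(z)Az$. Approximating the negative part by such functions, vanishing on $[0,\infty)$, we obtain $Az^-\le0$ in the sense of distributions.

Let $\zeta$ be a mollification of $z^-$. The kernel $H_t$ of $e^{-tA}$ is a stable probability density, bounded by $Ct(t+|x|)^{-3}$. Since $\partial_t(H_t*\zeta)=-H_t*A\zeta\ge0$, we have $\zeta\le H_t*\zeta$. The right-hand side tends to zero as $t\to\infty$, by (3.12) and $\alpha<1/2$. So $z\ge0$ and $w$ is convex. In particular, $|\nabla w|\le C(1+|x|)^\alpha$.

Next we prove that $w\in C^1$. In $\{w>0\}$ we have $A\nabla w=0$, so $w$ is smooth there. Consider a zero of $w$, translated to the origin. Take $0\le\varphi\in C_c^\infty(B_1)$ with integral one, put $\varphi_r=r^{-2}\varphi(\cdot/r)$ for $r<1$, and insert $\varphi_r-\varphi$ in (3.11). Since $p\ge0$, the right-hand side is bounded below uniformly in $r$. On the left, the contributions of $\{|x|>2\}$, of $A\varphi$ on $B_2$, and of $A\varphi_r$ on $B_{2r}$ are bounded. For the last one we use $w\le Cr$ on $B_{2r}$. Outside $B_{2r}$ we have $A\varphi_r\le-c|x|^{-3}$. Therefore
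$$\int_{B_2}w\,|x|^{-3}\,dx<\infty.$$
A nonzero subgradient $e$ at the origin would give $w\ge(e\cdot x)^+$, which is incompatible with this bound. Thus the convex function $w$ is differentiable everywhere, hence of class $C^1$.

Finally, $A(w-w(\cdot-h))=-p(\cdot-h)\le0$ in $\{w>0\}$. If $w\not\equiv0$, Theorem 1.1 applies after a translation, and $w$ has growth of order $3/2$. This contradicts $\alpha<1/2$. $\square$

**LEMMA 3.7.** *There is $\delta\in(0,1/2)$ with the following property. Let $u$ be $(\varepsilon,r)$-flat at $x_0\in B_2$, where*
$$\varepsilon\le\delta,\qquad r^{1/2}\le\delta\varepsilon,\qquad|u(x_0)|\le\delta\varepsilon r.$$
*Then $u$ is $(2^{-\alpha}\varepsilon,r/2)$-flat at $x_0$.*

*Proof.* It suffices to show that $|u|\le\varepsilon r/4$ on $B_r(x_0)$. If no $\delta$ has this property, the scaling (3.5) produces sequences $U_k$, $Q_k$ such that
$$\varepsilon_k\to0,\quad \frac{r_k^{1/2}}{\varepsilon_k}\to0,\quad U_k(0)\to0,\quad\sup_{B_1}|U_k|\ge\frac14,\quad|U_k(x)|\le\max\{1,|x|\}^{1+\alpha}.$$
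Let $c_k$ be the mean of $Q_k$ on $B_1$, and write $Q_k=c_k-\varepsilon_kP_k$. For fixed $R\ge1$ and large $k$, Lemma 3.5 i) applies with the parameters $R^\alpha\varepsilon_k$ and $Rr_k$. Along a subsequence we therefore have $U_k\to U$ locally uniformly, $P_k\to P$ in $L^2_{\rm loc}$ and $c_k\to c$. Moreover,
$$U\not\equiv0,\qquad U(0)=0,\qquad\|U(R\,\cdot)\|_{H^{3/2}(B_1)}\le CR^{1+\alpha}\quad\forall\,R\ge1.$$

We may assume that the values of $a$ and $b$ at the base points converge. Let $L_0$ and $W$ correspond to the limits. Test the rescaled equation with a smooth compactly supported field $\varphi$ of mean zero. The contribution of $f$ is $O(r_k^{1/2}/\varepsilon_k)$. By (3.8), freezing the coefficients produces an error $O(r_k^{1-\alpha})$. Since $\Lambda_i\varphi=O(|x|^{-4})$, dominated convergence gives
$$\int U\cdot L_0\varphi=\int P\cdot\varphi. \tag{3.13}$$

The law in (1.1) passes to the limit and yields $|c|\le1$ and $c\cdot U=|U|$. Hence $|c|=1$ and $U=wc$, with $w\ge0$. Consider
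$$p_k=\frac{1-|Q_k|^2}{2\varepsilon_k}=\frac{1-|c_k|^2}{2\varepsilon_k}+c_k\cdot P_k-\frac{\varepsilon_k}2|P_k|^2 .$$
These functions are nonnegative, and on each compact subset of $\{w>0\}$ they vanish for large $k$. The sum of the last two terms converges to $c\cdot P$ in $L^1_{\rm loc}$. Since $\{w>0\}$ is nonempty, the constant terms converge as well. Thus $p_k\to p=c\cdot P+\mathrm{const}$, with $p\ge0$ everywhere and $p=0$ in $\{w>0\}$.

Taking $\varphi$ parallel to $c$ in (3.13), we obtain (3.11) for the kernel $k(y)=W(y)c\cdot c$, which is positive by (2.1). Lemma 3.6 gives $w=0$, a contradiction. $\square$

*Proof of Theorem 3.1.* We first establish the Harnack-type inequality
$$\sup_{B_r(x_0)}|u|\le C_1\big(|u(x_0)|+r^{1+\alpha}\big)\qquad\forall\,x_0\in B_2,\ r>0. \tag{3.14}$$
Take $\delta$ from Lemma 3.7 and then $\rho_*$ from Lemma 3.3. If $|u(x_0)|>\rho_*$, then (3.14) follows from the boundedness of $u$. Otherwise $u$ is $(\delta,r_0)$-flat at $x_0$ for some $r_0\in[\rho_*,\delta^4]$.

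Put $r_j=2^{-j}r_0$ and $\varepsilon_j=2^{-j\alpha}\delta$. Then $r_j^{1/2}\le\delta\varepsilon_j$ for all $j$. By Lemma 3.7, $u$ is $(\varepsilon_j,r_j)$-flat up to and including the first index $j$ for which $|u(x_0)|>\delta\varepsilon_jr_j$. For this index, the supremum in (3.14) is at most $\delta\rho_*^{-\alpha}r^{1+\alpha}$ when $r\ge r_j$, and at most $|u(x_0)|/\delta$ when $r<r_j$. If there is no such index, the first bound holds for all $r$. This proves (3.14).

Now let $x_0\in B_{3/2}$ with $u(x_0)\ne0$. Define $r$ by $|u(x_0)|=C_2r^{1+\alpha}$, where $C_2\ge8C_1$ is large enough to ensure $r\le1/4$. Put $\varepsilon=r^\alpha$ and define $U$ by (3.5). Inequality (3.14) at $x_0$ gives $|U|\le C(1+|x|)^{1+\alpha}$. The same inequality at the points of $B_{2r}(x_0)$ gives $|U|\ge1$ in $B_2$. By Lemma 3.5 ii), $U$ is bounded in $C^{1,1/2}(B_1)$. Consequently, $|\nabla u(x_0)|\le Cr^\alpha$ and
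$$|u(x)-u(x_0)-\nabla u(x_0)(x-x_0)|\le C|x-x_0|^{1+\alpha} \tag{3.15}$$
for $|x-x_0|<r$. By (3.14), this estimate also holds for $|x-x_0|\ge r$. If $u(x_0)=0$, then (3.14) gives (3.15) directly, with $\nabla u(x_0)=0$.

The uniform expansions (3.15) bound $u$ in $C^{1,\alpha}(B_{3/2})$. The operators $\Lambda_i$ are singular integrals applied to $\nabla u$, so $q=f-Lu$ is bounded in $C^{0,\alpha}(B_1)$. $\square$

## 4. THE MODEL

The reference configuration is a bounded Lipschitz domain $\Omega\subset\mathbb R^3$ with outward normal $\boldsymbol\nu$. Its boundary $\Gamma$ consists of a clamped part $\Gamma_1$ of positive measure, a loaded part $\Gamma_2$ and the contact surface $\Gamma_3$. We use the notation of [14]: $\boldsymbol\varepsilon(\boldsymbol u)$ is the linearized strain, and the subscripts $\nu$, $\tau$ indicate normal and tangential components.

**Problem $Q$.** *Determine the displacement $\boldsymbol u$ and the stress $\boldsymbol\sigma$ from*
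$$\boldsymbol\sigma=\mathcal E\boldsymbol\varepsilon(\boldsymbol u),\quad\operatorname{Div}\boldsymbol\sigma+\boldsymbol f_0=\boldsymbol 0\ \text{ in }\Omega,\qquad\boldsymbol u=\boldsymbol 0\ \text{ on }\Gamma_1,\qquad\boldsymbol\sigma\boldsymbol\nu=\boldsymbol f_2\ \text{ on }\Gamma_2,$$
*together with one of the conditions* (A), (B), (C) *below on $\Gamma_3$.*

A layer which yields in shear at the limit $F$ obeys Tresca's law,
$$|\boldsymbol\sigma_\tau|\le F,\qquad\boldsymbol\sigma_\tau=-F\frac{\boldsymbol u_\tau}{|\boldsymbol u_\tau|}\quad\text{if }\boldsymbol u_\tau\ne\boldsymbol 0. \tag{4.1}$$
The three conditions are as follows.

(A) Law (4.1) holds and the contact is bilateral: $u_\nu=0$.

(B) Law (4.1) holds and the normal stress is prescribed: $\sigma_\nu=-S$.

(C) The layer has thickness $g>0$ and yields in compression, as in [14]: $\boldsymbol\sigma_\tau=\boldsymbol 0$, and $-\sigma_\nu$ belongs to the subdifferential at $u_\nu$ of the function equal to $Fr^+$ for $r\le g$ and to $+\infty$ for $r>g$.

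We impose the usual global assumptions:
$$\begin{cases}\mathcal E\text{ is bounded, measurable, symmetric and uniformly positive definite},\\ \boldsymbol f_0\in L^2(\Omega)^3,\quad\boldsymbol f_2\in L^2(\Gamma_2)^3,\quad F,S\in L^2(\Gamma_3),\quad F\ge0.\end{cases} \tag{4.2}$$
Let $X$ be the space of fields in $H^1(\Omega)^3$ which vanish on $\Gamma_1$. We define a set $K\subset X$ and a surface energy density $j$ by
$$\begin{array}{lll}\text{(A)}&K=\{v_\nu=0\text{ on }\Gamma_3\},&j(\boldsymbol v)=F|\boldsymbol v_\tau|,\\ \text{(B)}&K=X,&j(\boldsymbol v)=F|\boldsymbol v_\tau|+Sv_\nu,\\ \text{(C)}&K=\{v_\nu\le g\text{ on }\Gamma_3\},&j(\boldsymbol v)=Fv_\nu^+.\end{array}$$
The variational formulation, derived as in [6, 14], is the following.

**Problem $\mathcal Q$.** *Find $\boldsymbol u\in K$ which minimizes over $K$ the energy*
$$J(\boldsymbol v)=\frac12\int_\Omega\mathcal E\boldsymbol\varepsilon(\boldsymbol v)\cdot\boldsymbol\varepsilon(\boldsymbol v)\,dx+\int_{\Gamma_3}j(\boldsymbol v)\,da-\int_\Omega\boldsymbol f_0\cdot\boldsymbol v\,dx-\int_{\Gamma_2}\boldsymbol f_2\cdot\boldsymbol v\,da .$$

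By Korn's inequality, $J$ is strongly convex. Hence the minimizer exists and is unique. The inequality $J(\boldsymbol u)\le J(\boldsymbol 0)$ bounds $\|\boldsymbol u\|_X$ in terms of the loads.

Singularities are to be expected where $\Gamma_3$ meets $\Gamma_1$ or $\Gamma_2$, so our regularity assumptions are local. We fix an open set $\mathcal O\subset\mathbb R^3$, put $\Sigma=\mathcal O\cap\Gamma$, and assume that
$$\begin{cases}\Sigma\subset\Gamma_3\text{ is a }C^\infty\text{ surface};\\ \mathcal E\boldsymbol\varepsilon=2\mu\big(\boldsymbol\varepsilon+\frac{\kappa}{1-2\kappa}(\operatorname{tr}\boldsymbol\varepsilon)I\big)\text{ in }\mathcal O\cap\Omega;\\ \mu,\kappa\in C^\infty(\mathcal O\cap\overline\Omega),\quad\mu>0,\quad-1<\kappa<\tfrac12;\\ F,S\in C^\infty(\Sigma),\quad F>0\text{ on }\Sigma,\quad\boldsymbol f_0\in H^1(\mathcal O\cap\Omega)^3.\end{cases} \tag{4.3}$$
Here $\mu$ is the shear modulus and $\kappa$ is Poisson's ratio. Finally, we require on $\Sigma$ that
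$$\begin{cases}\kappa\le\frac7{16}&\text{in case (A)},\\ -\frac45\le\kappa\le\frac49&\text{in case (B)},\\ \operatorname{ess\,sup}_\Sigma u_\nu<g&\text{in case (C)}.\end{cases} \tag{4.4}$$

## 5. REGULARITY AND CONVERGENCE RESULTS

**THEOREM 5.1.** *Let $\boldsymbol u$ solve Problem $\mathcal Q$, assume (4.2)–(4.4), and let $0<\alpha<1/2$.*

i) *We have $\boldsymbol u\in C^{1,\alpha}_{\rm loc}(\mathcal O\cap\overline\Omega)$ and $\boldsymbol\sigma\in C^{0,\alpha}_{\rm loc}(\mathcal O\cap\overline\Omega)$. The contact conditions hold at every point of $\Sigma$.*

ii) *In cases* (A) *and* (B), *the slip direction $\boldsymbol u_\tau/|\boldsymbol u_\tau|$ is the restriction to $\{\boldsymbol u_\tau\ne\boldsymbol 0\}$ of a field in $C^{0,\alpha}_{\rm loc}(\Sigma)$. If $\boldsymbol u_\tau$ does not vanish on the boundary of a closed disc in $\Sigma$ and has nonzero index along it, then $\boldsymbol u_\tau=\boldsymbol 0$ on a nonempty open subset of the disc.*

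iii) *In case* (C), *the sets $\{u_\nu<0\}$ and $\{u_\nu>0\}$ have disjoint closures in $\Sigma$.*

*Proof.* i) We take smooth variations supported in $\mathcal O$, tangential on $\Sigma$ in case (A). In case (C), small variations of this kind are admissible by (4.4). The Euler inequality and the Hahn–Banach theorem give the contact conditions in the weak sense, with a bounded multiplier $n$. More precisely,
$$\boldsymbol\sigma_\tau=-Fn,\quad v=\boldsymbol u_\tau\quad\text{in (A), (B)};\qquad\sigma_\nu=-\tfrac F2(1+n),\quad v=u_\nu\quad\text{in (C)},$$
where
$$|n|\le1,\qquad n\cdot v=|v|\qquad\text{a.e. on }\Sigma. \tag{5.1}$$

Fix a point of $\Sigma$. Choose a smooth bounded domain $D\subset\Omega$, with $\overline D\subset\mathcal O$, whose boundary contains a neighborhood $\Sigma'\subset\Sigma$ of this point. The solution of the Lamé system in $D$ with body force $\boldsymbol f_0$ and zero boundary displacement belongs to $H^3(D)^3$. Its traction $\boldsymbol t_0$ therefore lies in $H^{3/2}(\partial D)^3$, and
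$$\boldsymbol\sigma\boldsymbol\nu=\mathcal N\boldsymbol u+\boldsymbol t_0\qquad\text{on }\partial D,$$
where $\mathcal N$ is the Dirichlet-to-Neumann map of $D$. This map is a classical pseudodifferential operator of order one, whose principal symbol is the impedance matrix of the tangent half-space; see [11]. In the orthonormal basis $(\xi/|\xi|,\boldsymbol\nu,\xi^\perp/|\xi|)$, this matrix is
$$\frac{\mu|\xi|}{3-4\kappa}\begin{pmatrix}4(1-\kappa)&\pm2i(1-2\kappa)&0\\ \mp2i(1-2\kappa)&4(1-\kappa)&0\\0&0&3-4\kappa\end{pmatrix}, \tag{5.2}$$
where the sign depends on the Fourier convention.

In case (A) we keep the tangential block of $\mathcal N$. Since $u_\nu=0$ on $\Sigma'$, the contribution of $u_\nu$ is smooth there. In case (B) we eliminate $u_\nu$ by a parametrix of the normal block. In case (C) we eliminate $\boldsymbol u_\tau$ by a parametrix of the tangential block. In each case, pseudolocality gives
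$$Pv+F_*n=t\quad\text{on }\Sigma',\qquad t\in H^{3/2}_{\rm loc}(\Sigma'),$$
where $F_*=F$ in (A), (B) and $F_*=F/2$ in (C). In case (C) we identify $v$, $n$, $t$ with $(v,0)$, $(n,0)$, $(t,0)$ and let $P$ act on each component. Taking the appropriate block or Schur complement in (5.2), we find that $P$ has the principal symbol $|\xi|\big(a_0\Pi(\xi)+b_0(I-\Pi(\xi))\big)$, with
$$\begin{array}{lll}\text{(A)}&a_0=\dfrac{4\mu(1-\kappa)}{3-4\kappa},&b_0=\mu,\\[2mm] \text{(B)}&a_0=\dfrac\mu{1-\kappa},&b_0=\mu,\\[2mm] \text{(C)}&a_0=\dfrac\mu{1-\kappa},&b_0=a_0.\end{array}$$
By (4.4), we have $5/9\le a_0/b_0\le9/5$ in all three cases.

Introduce isothermal coordinates centered at the chosen point, dilated so that their range contains $\overline B_5$. Express tangent vectors in the associated orthonormal frame. Then (5.1) keeps its form, and $F_*^{-1}P$ has the principal symbol of an operator $L=a\Lambda_1+b\Lambda_2$ with $a/b=a_0/b_0$. We extend $a$ and $b$ from $B_5$ to the plane by the same convex combination with the constant $1$. This preserves (2.1), so $(L)$ holds for some $M$.

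Let $\chi\in C_c^\infty(B_4)$ satisfy $0\le\chi\le1$ and $\chi=1$ on $B_3$. Then
$$L(\chi v)+\chi n=f,\qquad f=\chi F_*^{-1}t+(L\chi-\chi F_*^{-1}P)v .$$
The operator in parentheses has order zero. Since $v\in H^{1/2}(\partial D)$, we first obtain $f\in H^{1/2}(\mathbb R^2)^2$, and Lemma 3.4 gives $v\in H^{3/2}(B_2)$. The chosen point was arbitrary, so $v\in H^{3/2}_{\rm loc}(\Sigma)$. It follows that $f\in H^{3/2}(\mathbb R^2)^2$. Hence $(\chi v,\chi n)$ solves Problem $\mathcal P$ and satisfies $(U)$, after increasing $M$.

Theorem 3.1 now shows that $v\in C^{1,\alpha}_{\rm loc}(\Sigma)$ and $n\in C^{0,\alpha}_{\rm loc}(\Sigma)$. In case (A) the whole boundary displacement is therefore locally $C^{1,\alpha}$ on $\Sigma$. In cases (B) and (C) the whole traction is locally $C^{0,\alpha}$. Moreover, $\boldsymbol f_0$ is locally in $L^6$. The local Schauder estimates for the displacement and traction problems give the regularity asserted in i). The contact conditions then hold everywhere by continuity.

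ii) On the slip zone, the slip direction equals the Hölder continuous field $n$. If its index along the boundary of a disc is nonzero, then $n$ vanishes at an interior point. Near that point $|n|<1$, so $v=0$ by (5.1).

iii) The continuous function $n$ equals $-1$ on the first set and $1$ on the second. $\square$

We next perturb the data, keeping $\Omega$, $\mathcal E$ and $S$ fixed. Let $\boldsymbol u_k$ and $\boldsymbol\sigma_k$ correspond to data $\boldsymbol f_{0k}$, $\boldsymbol f_{2k}$, $F_k$ which satisfy (4.2) and (4.3).

**THEOREM 5.2.** *Assume (4.2)–(4.4), in case* (A) *or* (B). *Suppose that $\boldsymbol f_{0k}$, $\boldsymbol f_{2k}$, $F_k$ converge weakly in $L^2$ to $\boldsymbol f_0$, $\boldsymbol f_2$, $F$. Suppose also that $\{\boldsymbol f_{0k}\}$ is bounded in $H^1(\mathcal O\cap\Omega)^3$ and that $F_k\to F$ in $C^\infty_{\rm loc}(\Sigma)$. Then $\boldsymbol\sigma_k\to\boldsymbol\sigma$ in $C^{0,\alpha}_{\rm loc}(\mathcal O\cap\overline\Omega)$ for every $\alpha\in(0,1/2)$.*

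*Proof.* As in [14, Theorem 5.1], convergence in $X$ comes from compactness. Adding the variational inequalities for $\boldsymbol u$ and $\boldsymbol u_k$, we get
$$\begin{aligned}c\|\boldsymbol u_k-\boldsymbol u\|_X^2\le{}&\int_{\Gamma_3}(F_k-F)(|\boldsymbol u_\tau|-|\boldsymbol u_{k\tau}|)\,da+\int_\Omega(\boldsymbol f_{0k}-\boldsymbol f_0)\cdot(\boldsymbol u_k-\boldsymbol u)\,dx\\ &+\int_{\Gamma_2}(\boldsymbol f_{2k}-\boldsymbol f_2)\cdot(\boldsymbol u_k-\boldsymbol u)\,da .\end{aligned}$$
The sequence $\{\boldsymbol u_k\}$ is bounded in $X$. Each integral therefore pairs a weakly null sequence with a precompact one in $L^2$, and $\boldsymbol u_k\to\boldsymbol u$ in $X$.

In the proof of Theorem 5.1, the constant $M$ depends on the perturbed data only through $\|\boldsymbol u_k\|_X$, the local $H^1$ norm of $\boldsymbol f_{0k}$, a local positive lower bound for $F_k$, and local bounds for finitely many derivatives of $F_k$. Thus $\{\boldsymbol u_k\}$ is bounded in $C^{1,\alpha'}_{\rm loc}(\mathcal O\cap\overline\Omega)$ for $\alpha<\alpha'<1/2$. The compact embedding of Hölder spaces completes the proof. $\square$

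The exponent $1/2$ cannot be exceeded. For a homogeneous body occupying $\{x_3>0\}$ near the origin and a constant $F$, consider
$$\boldsymbol u=\Big(\operatorname{Re}(x_1+ix_3)^{3/2}+\frac F\mu x_3\Big)\boldsymbol e_2 .$$
This field solves the homogeneous Lamé system. On $\{x_3=0\}$ it satisfies
$$u_\nu=\sigma_\nu=0,\qquad\boldsymbol u_\tau=(x_1^+)^{3/2}\boldsymbol e_2,\qquad\boldsymbol\sigma_\tau=-\Big(F-\frac32\mu(x_1^-)^{1/2}\Big)\boldsymbol e_2 .$$
Both (A) and (B), with $S=0$, hold near the origin, and $\boldsymbol u\notin C^{1,\alpha}$ for any $\alpha>1/2$. After multiplication by a cutoff equal to one near the origin, it solves Problem $\mathcal Q$ for a small disc $\Gamma_3$ and suitable loads which vanish near the origin.

Mechanically, Theorem 5.1 ii) means that, under its assumptions, an elastic body cannot pivot about a single point of the layer: every center of rotation is accompanied by a stick zone of positive area, however large the torque. Theorem 5.2 shows that the local peak stress is stable under perturbations of the data.

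Three questions remain open. We have not proved the endpoint estimate $\alpha=1/2$. We do not know whether the restrictions on Poisson's ratio, which come from Lemma 2.2, are needed for regularity. Finally, our results do not cover a unilateral normal condition acting simultaneously with Tresca's law, at points where the normal contact regime changes.
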